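# Necessary and Sufficient Conditions for the Herdability of Trees of Arbitrary Depth and of Undirected Signed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when the state of a leader-follower network with symmetric signed weights can be steered into the interior of the positive orthant. For trees with one leader, De Pasquale and Valcher characterized this property up to depth two. We give an exact linear criterion for every depth and all weights. Under a spectral hypothesis, which always holds up to depth two and holds for almost all weights at any depth, the criterion becomes combinatorial. Without this hypothesis, trees of depth at most three reproduce every finite system of strict homogeneous linear inequalities, with one branch per inequality. For an arbitrary connected undirected graph and any nonempty set of leaders, we characterize the sign patterns that are herdable for almost all weights, and those that are herdable for some weights. The first property is decidable in polynomial time, the second is NP-complete, and herdability for all weights is coNP-hard. On trees the first two properties coincide, and a smallest leader set achieving them can be found in linear time.

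## I. Introduction

In many social, biological and chemical networks, the goal of a control action is to raise all state variables above a threshold, and their exact final values do not matter. The corresponding system property is *herdability*, introduced by Ruf, Egerstedt and Shamma [3], [4]. For the system
$$\dot{\mathbf x}(t)=A\mathbf x(t)+B\mathbf u(t),$$
it amounts to the presence of a strictly positive vector in the controllable subspace. Since the signs of the interactions are usually better known than their strengths, one would like to read this property from the signed graph of $A$.

In [3], [4] directed out-branchings are settled, and sufficient conditions are given for herdability under all weights with prescribed signs. Conditions based on walks appear in [5], conditions based on quotient graphs in [6], and leader selection in structurally balanced networks is studied in [7]. In [8] a layered-graph test is proposed for the existence of one herdable weighting of a signed digraph whose arc weights are chosen independently. Temporal networks are considered in [9].

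The closest work is that of De Pasquale and Valcher [1] on undirected trees with one leader. They prove that the tree is herdable if the edges between any two consecutive layers have a common sign [1, Proposition 11]. They also give a necessary and sufficient condition when the depth is at most two [1, Proposition 14]. The journal version [2] keeps this restriction on the depth, and points to conditions depending only on signs as a direction for further work. We know of no later characterization for deeper undirected trees with given weights.

Our main result, Theorem 11, removes the restriction on the depth. Its first part holds for all weights. Its second part is a combinatorial criterion, valid under a spectral hypothesis, which contains the depth-two theorem as a special case. Theorem 14 shows that from depth three on, herdability for arbitrary weights cannot be decided by testing a bounded number of branches at a time. We also go beyond trees. For connected undirected graphs, Theorem 4 characterizes herdability for almost all weights by a forbidden substructure, in the spirit of Lin's theorem on structural controllability [10]. Theorem 6 characterizes herdability for some symmetric weights.

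Section II collects the algebraic tools. Section III deals with undirected graphs with $m$ leaders, and Section IV with trees. Conclusions are drawn in Section V.

**Notation.** We write $[1,n]=\{1,\dots,n\}$, $\mathbf e_i$ for the canonical vectors, $\mathbf 1$ for the all-ones vector, and $x_v$ for the entries of $\mathbf x$. The relations $\mathbf x\ge0$ and $\mathbf x\gg0$ mean that all entries are nonnegative and positive, respectively. The submatrix of $A$ with rows in $W$ and columns in $U$ is $A_{W,U}$, and $A_S:=A_{S,S}$.

The graph $\mathcal G(A)$ of a symmetric matrix $A=[a_{uv}]$ has node set $[1,n]$ and an edge $uv$, of sign $\sigma_{uv}=\operatorname{sign}(a_{uv})$, whenever $a_{uv}\neq0$. Loops are allowed, except in trees. For a set $Y$ of nodes, $N(Y)$ is the set of all nodes joined by an edge to some node of $Y$. It may intersect $Y$.

A *weighting* of a signed graph is a symmetric matrix with exactly those edges and signs. The weightings form an open orthant with one coordinate per edge, and "almost all" refers to Lebesgue measure on it.

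## II. Algebraic conditions for herdability of pairs $(A,B)$ with $A$ symmetric

**Definition 1.** A pair $(A,B)$ is *herdable* if, for each initial state and each $h>0$, some input brings the state in finite time into the set $\{\mathbf x:\mathbf x\ge h\mathbf 1\}$.

**Proposition 1** ([4, Corollary 1]). *A pair is herdable if and only if the image of $\mathcal R(A,B)=[B\ \ AB\ \cdots\ A^{n-1}B]$ contains a strictly positive vector.*

The following assumption is in force from now on.

**Assumption 1.** The matrix $A$ is symmetric, $n\ge2$, and $\mathcal G(A)$ is connected. The columns of $B$ are the vectors $\mathbf e_\ell$, $\ell\in\mathcal L$, where $\mathcal L$ is a set of $m\geq1$ *leaders*. The other nodes form the set $\mathcal F$ of *followers*.

Set $\mathcal U:=(\operatorname{Im}\mathcal R(A,B))^\perp$. This is the largest $A$-invariant subspace whose vectors vanish on $\mathcal L$. By symmetry of $A$, it is spanned by the eigenvectors that vanish on $\mathcal L$.

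**Definition 2.** The pair $(A,B)$ is *nonresonant* if no eigenvector of $A$ with nonzero eigenvalue vanishes on $\mathcal L$.

We use Gordan's alternative: a subspace contains a strictly positive vector if and only if its orthogonal complement contains no nonzero nonnegative vector. The first claim of the next lemma is also stated in [8, Proposition 2], and the necessity of b) is [4, Theorem 2].

**Lemma 2.** *The pair is herdable if and only if $\mathcal U$ contains no nonzero $\mathbf y\ge0$. Moreover, the following conditions are equivalent:*

*a) no nonzero $\mathbf y\ge0$ vanishing on $\mathcal L$ satisfies $A\mathbf y=0$;*

*b) some $\mathbf x$ satisfies $(A\mathbf x)_v>0$ for all $v\in\mathcal F$.*

*They are necessary for herdability, and they are sufficient if the pair is nonresonant.*

*Proof.* The first claim follows from Proposition 1 and Gordan's alternative. Condition b) says that $\operatorname{Im}[A\ B]$ contains a strictly positive vector. The orthogonal complement of this space is $\mathcal U_0=\ker A\cap\ker B^\top$, so b) is equivalent to a). Finally $\mathcal U_0\subseteq\mathcal U$, with equality for nonresonant pairs. $\square$

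The generic controllability of the nonzero modes of symmetric networks is known [11]. We include a short proof.

**Lemma 3.** *For almost all weightings of a connected graph, no eigenvector with nonzero eigenvalue has a zero entry. These weightings are nonresonant for every nonempty $\mathcal L$.*

*Proof.* We use induction on the number of nodes, the case of one node being trivial. We discard three semialgebraic sets of weightings, each of measure zero by Fubini's theorem.

1. Those for which $A_S$ violates the claim for some proper connected set $S$ of nodes. Here we use the induction hypothesis. Afterwards the nonzero eigenvalues of each such $A_S$ are simple, because an eigenspace of dimension at least two contains a nonzero vector with a zero entry.
2. Those for which $A_S$ and $A_{S'}$ share a nonzero eigenvalue for some disjoint $S,S'$. Indeed, for fixed $A_{S'}$ and each of its eigenvalues $\lambda\ne0$, $\det(\lambda I-A_S)$ is a nonzero polynomial in the weights of $A_S$.
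3. Those for which $\sum_{u\in S}a_{wu}x_u=0$ for some proper connected $S$, some $w\in N(S)\setminus S$, and some eigenvector $\mathbf x$ of $A_S$ with nonzero eigenvalue. For fixed $A_S$ surviving step 1, this confines the weights at $w$ to finitely many hyperplanes.

Let $A$ be a remaining weighting, and suppose that an eigenvector with eigenvalue $\lambda\neq0$ has support $S\ne[1,n]$. Every connected component of $S$ has the eigenvalue $\lambda$, so $S$ is connected by step 2. The eigenvalue equation at a node of $N(S)\setminus S$ then contradicts step 3. $\square$

## III. Herdability of pairs $(A,B)$ corresponding to an undirected graph with $m$ leaders

We now fix the signed graph and the leaders, and let the magnitudes of the weights vary.

**Definition 3.** A nonempty set $Y\subseteq\mathcal F$ is *mixed* if every node of $N(Y)$ has both a positive and a negative edge to $Y$. It is a *mixed dilation* if, in addition,
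$$|N(W)\cap Y|>|W|\qquad\text{for every nonempty }W\subseteq N(Y).\tag{1}$$

This differs from the "signed dilation" of [3], [8], which refers to a single node with outgoing edges of both signs.

**Theorem 4.** *Almost all weightings are herdable if and only if there is no mixed dilation. If there is one, a nonempty open set of weightings is not herdable.*

*Proof.* Suppose that there is no mixed dilation. Almost every weighting $A$ is nonresonant and annihilates no minor that is a nonzero polynomial in the weights. If such an $A$ is not herdable, Lemma 2 gives a nonzero $\mathbf y\ge0$ with $A\mathbf y=0$ and support $Y\subseteq\mathcal F$. The equations $(A\mathbf y)_w=0$ show that $Y$ is mixed, so (1) fails. Lemma 15, at the end of the paper, then gives a nonempty $W$ such that $A_{W,U}$ is square and nonsingular, where $U=N(W)\cap Y$. But $A_{W,U}\mathbf y_U=(A\mathbf y)_W=0$, a contradiction.

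Conversely, let $Y$ be a mixed dilation. The set $W=Y\cap N(Y)$ satisfies $N(W)\cap Y\subseteq W$, so it is empty by (1). Hence the nonzero entries of $A_{N(Y),Y}$ belong to distinct edges and can be chosen independently.

By Hall's theorem there is an injection $\mu:N(Y)\to Y$ along edges. We order $N(Y)$ as follows. If $W\neq\emptyset$ is the set of nodes left after choosing $w_1,\dots,w_{i-1}$, then (1) gives a node $w_i\in W$ adjacent to some $\nu_i\in Y\setminus\mu(W)$. Let $M_0$ be the matrix whose row $w_i$ is $(\mathbf e_{\mu(w_i)}-\mathbf e_{\nu_i})^\top$. Then $M_0\mathbf 1=0$, and the columns $\mu(w_1),\mu(w_2),\dots$ of $M_0$ form a triangular matrix with unit diagonal.

Since $Y$ is mixed, some matrix $M_1$ with the sign pattern of $A_{N(Y),Y}$ satisfies $M_1\mathbf 1=0$. For small $t>0$, the matrix $M=M_1+tM_0$ has the same sign pattern and satisfies $M\mathbf 1=0$. It also has full row rank, since its minor on the above columns is a monic polynomial in $t$.

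Now take any weighting with $A_{N(Y),Y}$ close to $M$. As the rank is locally constant, the orthogonal projection of $\mathbf 1$ onto $\ker A_{N(Y),Y}$ is strictly positive. Its extension by zeros violates condition a) of Lemma 2. $\square$

Mixed dilations can be found by pruning. Rule (S) below applies to $A$ the greedy elimination that [1, Algorithm 1] applies to $\mathcal R(A,B)$. Rule (M) comes from the Dulmage–Mendelsohn decomposition [12]. Let $\mathcal H(Y)$ be the bipartite graph of the edges between disjoint copies of $N(Y)$ and $Y$.

**Algorithm 1.** Start from $Y=\mathcal F$, and apply the following rules until neither applies.

- **(S)** If all edges from some $w\in N(Y)$ to $Y$ have the same sign, remove the neighbours of $w$ from $Y$.
- **(M)** If $u\in Y$ is covered by every maximum matching of $\mathcal H(Y)$, remove $u$ from $Y$.

**Proposition 5.** *Algorithm 1 runs in polynomial time, and it ends with $Y=\emptyset$ if and only if there is no mixed dilation. With rule (S) alone it runs in linear time, and it ends with $Y=\emptyset$ if and only if there is no mixed set.*

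*Proof.* Rule (S) never removes a node of a mixed subset of $Y$, and a nonempty $Y$ to which it does not apply is mixed. To implement it in linear time, keep at each node the numbers of its positive and negative edges to $Y$.

Let $Y_0\subseteq Y$ be a mixed dilation and $u\in Y_0$. By (1) and Hall's theorem, $N(Y_0)$ can be matched into $Y_0\setminus\{u\}$. In a maximum matching of $\mathcal H(Y)$, replace all edges at $N(Y_0)$ by this matching. The result is a maximum matching that misses $u$. Thus (M) never removes a node of $Y_0$.

If $Y$ violates (1), take $W$ and $U$ from Lemma 15. A matching that misses a node of $U$ can be enlarged by replacing its edges at $U$, which include all its edges at $W$, with a perfect matching between $W$ and $U$. So (M) applies, and a nonempty final set must be a mixed dilation. There are at most $n$ removals, each needing polynomially many matching computations. $\square$

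We turn to the existence of one herdable weighting. Given $\mathbf s\in\{\pm1\}^n$, we say that $u$ *pushes* $v$ if $uv$ is an edge and $\sigma_{uv}s_u=1$. An edge is *mutual* if each endpoint pushes the other. In particular, a loop at $v$ is mutual if $v$ pushes itself. A *source* is a leader or an endpoint of a mutual edge.

**Theorem 6.** *Some weighting is herdable if and only if there is $\mathbf s\in\{\pm1\}^n$ such that every node is reached from a source by a possibly empty chain of pushes.*

*Proof.* Let $A$ be herdable. Take $\mathbf x$ as in Lemma 2 b), perturbed so as to have no zero entries, and let $\mathbf s$ be its sign vector. Suppose that the set $Z\subseteq\mathcal F$ of unreached nodes is nonempty. Then
$$\sum_{v\in Z}|x_v|\,(A\mathbf x)_v>0.$$
An edge from $u\notin Z$ to $v\in Z$ contributes negatively, since $u$ does not push $v$. So does a loop in $Z$. Any other edge $uv$ inside $Z$ is not mutual, so it contributes $|a_{uv}x_ux_v|\,\sigma_{uv}(s_u+s_v)\le0$. This is a contradiction.

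Conversely, let $d(v)\le n-1$ be the length of a shortest chain from a source to $v$, and fix $0<\varepsilon<1/n$. For each $v$ with $d(v)>0$, give magnitude $\varepsilon^{d(v)}$ to the last edge of one such chain. These edges are distinct and are not mutual. Give magnitude $1$ to the mutual edges, and $\varepsilon^n$ to all remaining edges.

For each follower $v$, the sum $(A\mathbf s)_v$ has a positive term $\varepsilon^{d(v)}$, while each negative term has magnitude at most $\varepsilon^{d(v)+1}$. Hence $(A\mathbf s)_v>0$. These strict inequalities persist at a nearby nonresonant weighting, which exists by Lemma 3 and is herdable by Lemma 2. $\square$

**Example 1.** Join a single leader by positive edges to two nodes $u,v$. Join three further nodes to $(u,v)$, with signs $(+,+)$, $(-,-)$ and $(+,-)$. These three nodes form a mixed dilation. On the other hand, Theorem 6 applies with $s_v=-1$ and all other signs equal to $1$. Herdability is an open condition by Proposition 1, so it holds on one nonempty open set of weightings and fails on another.

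The reductions below use the correspondence between sign patterns and Boolean formulas that is familiar from the theory of sign-central matrices [13].

**Proposition 7.** *Deciding whether some weighting is herdable is NP-complete, even with one leader and all followers within distance two of it. Deciding whether all weightings are herdable, with the leader set part of the input, is coNP-hard.*

*Proof.* Take a formula in conjunctive normal form in which every variable occurs, no clause is empty, and no clause contains a variable twice. Create a follower for each variable and each clause. Join each clause to its variables by edges carrying the signs of the literals.

For the first problem, add a leader $\ell_0$ with positive edges to all variables. With $s_{\ell_0}=1$ it pushes all variables. A clause is pushed exactly when the signs of the variables satisfy it. So the condition of Theorem 6 is equivalent to satisfiability. That theorem also gives membership in NP.

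For the second problem, first add two new variables $f,g$ and the unit clauses $(f)$ and $(\neg g)$. Let the clauses be $c_1,\dots,c_p$. Besides $\ell_0$, add leaders $\ell_1,\dots,\ell_{p-1}$, where $\ell_i$ has a positive edge to $c_i$ and a negative edge to $c_{i+1}$. The graph is bipartite. We show that some weighting is not herdable if and only if the formula is satisfiable.

Every $\mathbf x\in\mathcal U$ satisfies $(A\mathbf x)_{\ell_i}=0$ for all $i$. Hence its restriction to the clauses is a multiple of one fixed strictly positive vector. Suppose that $0\ne\mathbf y\in\mathcal U$ is nonnegative. The equation at $\ell_0$ forces $\mathbf y$ to vanish on the variables, so its support is the set of all clauses. Then $\mathbf x=A\mathbf y\in\mathcal U$ is supported on the variables, and $x_f\ne0$. Next, $A\mathbf x\in\mathcal U$ is supported on the clauses, so $A\mathbf x=\kappa\mathbf y$ with $\kappa=\|\mathbf x\|^2/\|\mathbf y\|^2>0$. Every clause $c$ thus has a variable $v$ with $a_{cv}x_v>0$, and the formula is satisfiable.

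Conversely, let $\mathbf s$ be a satisfying assignment. We may assume that each variable occurs in a true literal, by flipping those that do not. For a clause-variable edge $e$, set $w_e=1$ if its literal is true and $w_e=-\varepsilon$ otherwise. For small $\varepsilon>0$, the sum $d_u$ of the $w_e$ at each follower $u$ is positive. For clauses $c$ and variables $v$, define
$$z_c=\sqrt{d_c},\qquad z_v=s_v\sqrt{d_v},\qquad a_{cv}=\frac{w_{cv}}{z_cz_v},$$
and set $\mathbf z=0$ on $\mathcal L$. These weights have the prescribed signs, and $(A\mathbf z)_u=d_u/z_u=z_u$ at every follower.

Since $z_c>0$ and $z_f>0>z_g$, the magnitudes at the leaders can be chosen so that $A\mathbf z$ vanishes on $\mathcal L$. Then $A\mathbf z=\mathbf z$. Changing the sign of $\mathbf z$ on the variables gives an eigenvector $\mathbf z'$ with eigenvalue $-1$. So $\mathbf z+\mathbf z'$ is a nonzero nonnegative vector of $\mathcal U$. $\square$

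## IV. Herdability of pairs $(A,B)$ with $\mathcal G(A)$ a tree of arbitrary depth

The behaviour in Example 1 cannot occur on a tree, whatever the number of leaders.

**Proposition 8.** *Let the graph be a tree. If it has a mixed set, no weighting is herdable. If it has none, every nonresonant weighting is herdable, and hence almost every weighting is.*

*Proof.* The support of a vector violating Lemma 2 a) is mixed. This proves the second claim.

For the first, intersect a mixed set with a class of the bipartition that it meets. The resulting set $Y$ is still mixed, and it is disjoint from $N(Y)$. Take a component of the forest of edges between $Y$ and $N(Y)$, and root it at a node of $Y$. Set $y=1$ at the root and proceed downwards.

A node $w\in N(Y)$ has a parent $u$, for which $y_u>0$ is already fixed, and a child $v$ with $a_{wu}a_{wv}<0$. Give small positive values to the other children of $w$, and solve $(A\mathbf y)_w=0$ for $y_v>0$. Set all entries not assigned in this way to zero. Then $\mathbf y$ violates Lemma 2 a). $\square$

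**Corollary 9.** *For a signed tree, let $\nu$ be the minimum, over $\mathbf s\in\{\pm1\}^n$, of the number of nodes that are not pushed. No weighting is herdable with fewer than $\max\{1,\nu\}$ leaders. A leader set of this size, for which almost all weightings are herdable, can be computed in $O(n)$ steps.*

*Proof.* Suppose that every follower is pushed, and follow pushes backwards from a follower. We reach either a leader or a directed cycle, and in a tree such a cycle is a mutual edge. The condition of Theorem 6 therefore says exactly that every follower is pushed. By Proposition 8, it remains only to compute an optimal $\mathbf s$.

Root the tree at any node. Let $\gamma_v(s,b)$ be the least number of unpushed nodes in the subtree of $v$ when $s_v=s$, where $b=1$ if the parent pushes $v$ and $b=0$ otherwise. For each child $c$ of $v$, put $b_c=(1+\sigma_{vc}s)/2$ and $\beta_c=\min_t\gamma_c(t,b_c)$. Then
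$$\gamma_v(s,1)=\sum_c\beta_c,\qquad \gamma_v(s,0)=\sum_c\beta_c+\min\Big\{1,\ \min_c\big(\gamma_c(\sigma_{vc},b_c)-\beta_c\big)\Big\},$$
where an empty minimum is $+\infty$. Finally $\nu=\min_s\gamma_{\rm root}(s,0)$, and backtracking gives $\mathbf s$. $\square$

We now consider given weights, possibly resonant, in the setting of [1].

**Assumption 2.** The graph $\mathcal G(A)$ is a tree, rooted at its only leader, node $1$. Thus $B=\mathbf e_1$.

For a follower $v$, let $a_v$ be the weight of the edge to its parent. Let $T_v$ be the subtree formed by $v$ and its descendants. Its eigenvalues are those of $A_{T_v}$. *Siblings* are distinct nodes with the same parent, a *leaf* is a node without children, and a *branch* is the subtree of a child of the leader. The argument in the next lemma goes back to Parter [14].

**Lemma 10.** *Under Assumption 2, the pair is nonresonant if and only if no two sibling subtrees share a nonzero eigenvalue.*

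*Proof.* Let $u,v$ be siblings whose subtrees have eigenvectors for the same $\lambda\ne0$. Some nontrivial combination $\mathbf x$ of these, extended by zeros, satisfies $a_ux_u+a_vx_v=0$. It is an eigenvector of $A$ with $x_1=0$.

Conversely, let $\mathbf x$ be an eigenvector with eigenvalue $\lambda\neq0$ and $x_1=0$. Let $u$ be a node of least depth with $x_u\ne0$. The eigenvalue equation at its parent gives a sibling $v$ with $x_v\ne0$. As $\mathbf x$ vanishes at that parent, its restrictions to $T_u$ and $T_v$ are eigenvectors for $\lambda$. $\square$

The main theorem uses two constructions. For the first, let $\boldsymbol\psi_{v,\lambda}$ be the orthogonal projection of $\mathbf e_v$ onto $\ker(A_{T_v}-\lambda I)$, extended by zeros, and let $\Lambda_v=\{\lambda:\boldsymbol\psi_{v,\lambda}\ne0\}$. Consider the equations
$$\frac{\boldsymbol\psi_{u,\lambda}^\top\mathbf x}{a_u\|\boldsymbol\psi_{u,\lambda}\|^2}=\frac{\boldsymbol\psi_{v,\lambda}^\top\mathbf x}{a_v\|\boldsymbol\psi_{v,\lambda}\|^2}\qquad\text{for all siblings }u,v\text{ and all }\lambda\in\Lambda_u\cap\Lambda_v.\tag{2}$$

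The second construction iterates the sum-of-squares comparison of [1, Proposition 14], and produces a quotient in the spirit of [6]. We assign *types* by induction on the height of the subtrees. All leaves have the same type. Two nodes have the same type if their subtrees have equal height and, for each type $\tau$, the sum of $a_c^2$ over the children $c$ of type $\tau$ is the same for both.

The leader is a *twin* only of itself. Two followers are twins if they have the same type and their parents are equal or twins. Let $C$ be a class of twin followers, with parents in the class $P$. All nodes of $P$ have the same type, so
$$\alpha_C:=\sum_{v\in C,\ v\text{ child of }u}a_v^2$$
does not depend on $u\in P$.

The *folded tree* has the classes as nodes and $\{1\}$ as its leader. It joins $C$ to $P$ by an edge of magnitude $\sqrt{\alpha_C}$, with the sign of $a_v$ for a chosen $v\in C$. This choice does not affect the eigenvalues of its subtrees.

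**Theorem 11.** *Let Assumption 2 hold, with no restriction on the depth.*

*i) For every choice of the weights, the pair is herdable if and only if (2) has a solution $\mathbf x\gg0$.*

*ii) Suppose that no two sibling subtrees of the folded tree share a nonzero eigenvalue. Then the pair is herdable if and only if*

- *a) $a_ua_v>0$ for all twin followers $u,v$, and*
- *b) the folded tree has no mixed set.*

*iii) The hypothesis of ii) holds for all weightings if the depth is at most two, and for almost all weightings of any tree.*

*Proof.* i) Let $\mathcal K_w$ be the controllable subspace of $(A_{T_w},\mathbf e_w)$. For a symmetric matrix and a single input vector, the controllable subspace is spanned by the projections of that vector onto the eigenspaces. So the vectors $\boldsymbol\psi_{w,\lambda}$, $\lambda\in\Lambda_w$, form an orthogonal basis of $\mathcal K_w$.

We show by induction that $\mathcal K_w$ is the solution space of the equations (2) for the sibling pairs inside $T_w$. This is clear for a leaf. For the inductive step we use [1, Proposition 7]: if $A$ is partitioned into leaders and followers, then $(\mathbf x_1,\mathbf x_2)\in\operatorname{Im}\mathcal R(A,B)$ if and only if $\mathbf x_2\in\operatorname{Im}\mathcal R(A_{22},A_{21})$.

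For $T_w$, the matrix $A_{22}$ is block diagonal with blocks $A_{T_c}$, and $A_{21}=\sum_ca_c\mathbf e_c$, where $c$ runs over the children of $w$. The projections of $A_{21}$ onto the eigenspaces are the vectors $\sum_ca_c\boldsymbol\psi_{c,\lambda}$. Thus $\mathbf x\in\mathcal K_w$ if and only if there are numbers $\xi_\lambda$, independent of $c$, with
$$\mathbf x_{T_c}=\sum_{\lambda\in\Lambda_c}\xi_\lambda\,a_c\boldsymbol\psi_{c,\lambda}\qquad\text{for every child }c.$$
By orthogonality, this means that $\mathbf x_{T_c}\in\mathcal K_c$ for all $c$ and that (2) holds for the children of $w$. The induction is complete, and Proposition 1 gives i).

ii) Let $\pi_v$ be the product of the weights on the path from the leader to $v$, with $\pi_1=1$. By induction on the depth, a) holds if and only if $\pi_v$ has constant sign on each class. Put $\mathbf b_C=\sum_{v\in C}\pi_v\mathbf e_v$. If $C$ has parent class $P$, then
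$$A\mathbf b_C=\alpha_C\mathbf b_P+\sum_{D\text{ child of }C}\mathbf b_D,\qquad\|\mathbf b_C\|^2=\alpha_C\|\mathbf b_P\|^2.\tag{3}$$
For $C=\{1\}$, the first identity holds without the term in $P$. Hence the span of the $\mathbf b_C$ is $A$-invariant and contains $\mathbf e_1$, so it contains the controllable subspace. If a) fails, this span has no strictly positive vector, and the pair is not herdable.

Let $\hat A$ be the matrix of the folded tree, and let $\sigma_C$ be the sign of the path from $\{1\}$ to $C$ in it. Let $Q$ have the orthonormal columns $\sigma_C\mathbf b_C/\|\mathbf b_C\|$. By (3),
$$AQ=Q\hat A,\qquad Q\mathbf e_1=\mathbf e_1.\tag{4}$$
Therefore $\operatorname{Im}\mathcal R(A,\mathbf e_1)=Q\operatorname{Im}\mathcal R(\hat A,\mathbf e_1)$.

If a) holds, each row of $Q$ has exactly one nonzero entry, and this entry is positive. So $Q\boldsymbol\xi\gg0$ if and only if $\boldsymbol\xi\gg0$, and $(A,\mathbf e_1)$ is herdable if and only if $(\hat A,\mathbf e_1)$ is. The latter pair is nonresonant by Lemma 10. By Proposition 8, it is herdable exactly when b) holds.

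iii) If the depth is at most two, the branches of the folded tree are at most one single node, together with single edges of pairwise different magnitudes. Their nonzero eigenvalues are distinct. For any depth, (4) shows that $(\hat A,\mathbf e_1)$ is nonresonant whenever $(A,\mathbf e_1)$ is. Lemmas 3 and 10 finish the proof. $\square$

**Remark 12.** Up to depth two, condition b) is automatic. In the folded tree, rule (S) removes the parents of the depth-two leaves, then the possible depth-one leaf, and then the depth-two leaves. Two children of the leader are twins exactly when the sums of the squared weights to their children agree, and the children of twins are twins. So a) becomes conditions i) and ii) of [1, Proposition 14], and that result is recovered for all weights.

**Example 2.** Consider the tree of depth three with edges $12$, $13$, $34$, $45$ and leader $1$. The only siblings are $2$ and $3$, and $T_2$ has no nonzero eigenvalue, so every weighting is nonresonant. The only possible mixed set is $\{2,3,5\}$. Hence the pair is herdable if and only if $a_{12}a_{13}>0$ or $a_{34}a_{45}>0$. The layer condition of [1] detects only the first case.

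For one class of trees, the layer condition turns out to be necessary as well.

**Corollary 13.** *Under Assumption 2, suppose that all leaves have the same depth. Then all weightings are herdable if and only if the edges between any two consecutive layers have a common sign.*

*Proof.* Sufficiency is [1, Proposition 11]. For necessity, choose $|a_v|=k^{-1/2}$ when the parent of $v$ has $k$ children. Then the twin classes are the layers and the folded tree is a path, so Theorem 11 ii) applies. $\square$

By Remark 12, a tree of depth at most two is herdable as soon as every subtree formed by the leader and one or two branches is herdable. One more layer is enough to produce arbitrary linear feasibility problems.

**Theorem 14.** *Let $\mathbf h_1,\dots,\mathbf h_p\in\mathbb R^q$ be nonzero. There is a weighted tree of depth at most three, with one leader and $p$ branches of $4q-2$ nodes each, that has the following property. For every nonempty $I\subseteq[1,p]$, the tree formed by the leader and the branches in $I$ is herdable if and only if some $\boldsymbol\xi$ satisfies*
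$$\mathbf h_i^\top\boldsymbol\xi>0\qquad\text{for all }i\in I.\tag{5}$$

*Proof.* **Step 1: from vectors to polynomials.** After a change of basis, every $\mathbf h_i$ has nonzero first entry. For $\varepsilon>0$, the map
$$\mathbf h\mapsto h_1\prod_{k=1}^{q-1}\Big(t-k-\frac12\Big)+\varepsilon\sum_{j=2}^qh_jt^{j-2}$$
is a linear isomorphism onto the polynomials of degree less than $q$. Fix $\varepsilon$ so small that the image $H_i$ of each $\mathbf h_i$ changes sign between $k$ and $k+1$ for $k=1,\dots,q-1$. Then $H_i$ has one root $\rho_{ik}$ in each interval $(k,k+1)$, and no other roots. By Gordan's alternative, (5) is infeasible if and only if
$$\sum_{i\in I}\theta_iH_i=0\quad\text{for some }\theta_i\ge0,\text{ not all zero}.\tag{6}$$

**Step 2: the tree.** Take $\delta>0$ with $[\rho_{ik}-\delta,\rho_{ik}+\delta]\subset(k,k+1)$ for all $i,k$. Choose pairwise distinct numbers $\tau_{ik}\in(\rho_{ik}-\delta,\rho_{ik}+\delta)$. Put $\mathcal M_i=\{0\}\cup\{\rho_{ik}\pm\delta:1\le k<q\}$ and
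$$\Theta(t)=\prod_{k=1}^q(t-k),\qquad D_i(t)=\prod_{k=1}^{q-1}(t-\tau_{ik}),\qquad M_i(t)=\prod_{\mu\in\mathcal M_i}(t-\mu).$$
The monic polynomials $M_i$ and $\Theta D_i$ have degree $2q-1$. Their roots strictly alternate, the smallest being a root of $M_i$. Hence
$$\frac{\Theta(t)D_i(t)}{M_i(t)}=1-\sum_{\mu\in\mathcal M_i}\frac{\omega_{i\mu}}{t-\mu}\qquad\text{with all }\omega_{i\mu}>0.\tag{7}$$

Let $\eta_{i\mu}=\operatorname{sign}\big(D_i(\mu)H_i(\mu)M_i'(\mu)\big)$. Branch $i$ has a top node $c_i$, joined to the leader with weight $1$. For each $\mu\in\mathcal M_i$, the node $c_i$ has a child $v_{i\mu}$, with weight $a_{i\mu}=\eta_{i\mu}\sqrt{\omega_{i\mu}}$. If $\mu>0$, then $v_{i\mu}$ has one child, with weight $\eta_{i\mu}\sqrt\mu$.

**Step 3: the nonnegative vectors of $\mathcal U$.** Fix $I$, and let $A$ be the matrix of the corresponding tree. All paths of length one or three from the leader are positive. So a vector $\mathbf y\ge0$ orthogonal to $\mathbf e_1$, $A\mathbf e_1$ and $A^3\mathbf e_1$ is supported on the nodes $v_{i\mu}$. Denote its entries there by $y_{i\mu}$.

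Let $\mathbf x(z)=(zI_n-A)^{-1}\mathbf e_1$ and $t=z^2$. Elimination from the leaves, together with (7), gives
$$x_{v_{i\mu}}=\frac{a_{i\mu}\,z\,x_{c_i}}{t-\mu},\qquad z\,x_{c_i}=\frac{M_i(t)}{\Theta(t)D_i(t)}\,x_1 .$$
Now $\mathbf y\in\mathcal U$ if and only if $\mathbf y^\top\mathbf x(z)\equiv0$. Since $x_1\not\equiv0$, this is equivalent to
$$\sum_{i\in I}\frac{R_i}{D_i}=0,\qquad\text{where }R_i(t)=\sum_{\mu\in\mathcal M_i}y_{i\mu}a_{i\mu}\frac{M_i(t)}{t-\mu}.$$

By Lagrange interpolation, the real vectors $(y_{i\mu})_\mu$ correspond bijectively to the polynomials $R_i$ of degree at most $2q-2$, through $R_i(\mu)=y_{i\mu}a_{i\mu}M_i'(\mu)$. The $D_i$ are pairwise coprime, so the identity above forces $R_i=D_iP_i$ with $\deg P_i<q$. By the choice of $\eta_{i\mu}$, the entry $y_{i\mu}$ has the sign of $P_i(\mu)H_i(\mu)$.

Consequently, the tree is not herdable if and only if there are polynomials $P_i$ of degree less than $q$, not all zero, such that
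$$\sum_{i\in I}P_i=0,\qquad P_i(\mu)H_i(\mu)\ge0\quad\text{for all }i\in I,\ \mu\in\mathcal M_i.\tag{8}$$

**Step 4: the choice of $\delta$.** If (6) holds, then $P_i=\theta_iH_i$ solves (8) for every $\delta$.

Conversely, suppose that (8) has nonzero solutions along a sequence $\delta\to0$. Normalize them and pass to a nonzero limit $(P_i^*)_{i\in I}$ along a subsequence. Since $H_i$ changes sign at $\rho_{ik}$, each $P_i$ has a zero in $[\rho_{ik}-\delta,\rho_{ik}+\delta]$. So $P_i^*$ vanishes at all the $\rho_{ik}$, and $P_i^*=\theta_iH_i$ for some real $\theta_i$. The inequality at $\mu=0$ gives $\theta_i\ge0$, and (6) follows.

Thus (6) and (8) are equivalent for all sufficiently small $\delta$. As there are finitely many sets $I$, one $\delta$ serves for all of them. $\square$

For instance, the vectors $\mathbf e_1,\dots,\mathbf e_q,-\mathbf 1$ give a tree with $q+1$ branches that is not herdable, but becomes herdable when any one branch is removed. Depth two is therefore the largest depth at which herdability can be decided on a bounded number of branches at a time.

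## V. Conclusions

We have characterized the herdability of single-leader trees at every depth. The criterion is linear for arbitrary weights, and combinatorial under a hypothesis that covers depth two and almost all weights. For connected undirected graphs with any nonempty leader set, we have characterized herdability for almost all and for some weightings, and shown that herdability for all weightings is coNP-hard. For single-leader trees whose leaves lie at different depths, we have not characterized the sign patterns that are herdable for all weightings, and the complexity of that question remains open.

## Technical lemma

The second assertion below is a form of the known equality between generic rank and term rank for symmetric patterns (see [11]).

**Lemma 15.** *Suppose that a set $Y$ of nodes violates (1). Then there is a nonempty $W\subseteq N(Y)$ that can be matched bijectively, along edges, with $U=N(W)\cap Y$. Moreover, $\det A_{W,U}$ is a nonzero polynomial in the edge weights.*

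*Proof.* Take an inclusion-minimal nonempty $W\subseteq N(Y)$ with $|N(W)\cap Y|\le|W|$. Then $|U|\ge|W|$: this is clear if $|W|=1$, and otherwise it follows by deleting one node of $W$ and using minimality. So $|U|=|W|$, and Hall's theorem gives a bijection $\mu:W\to U$ along edges.

The arcs $w\to\mu(w)$ form node-disjoint directed paths and cycles. Consider another bijection that contributes the monomial $\prod_wa_{w\mu(w)}$ to the determinant. It uses the same undirected edges with the same multiplicities. On each path its orientation is forced, because the first node lies in $W\setminus U$. On loops and cycles of length two it agrees with $\mu$.

It can therefore differ from $\mu$ only by reversing longer cycles. Each reversal composes $\mu$ with the square of a cyclic permutation, which is even. All occurrences of the monomial thus have the same sign, and they do not cancel. $\square$
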